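# Limit laws of robust portfolio estimators: exact conditions and the price of resampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markowitz, robust and resampled portfolio estimators are known to be consistent under convex constraints. We determine exactly when they converge at the square-root rate, when they have a limit law at that rate, and when this law is normal. The market is fixed, the optimal portfolio is unique, and the parameter estimators obey nondegenerate central limit theorems (inside the resampling step, locally uniformly and with second moments). The feasible portfolios may form an arbitrary compact set. For the classical estimator, its robust counterpart with confidence ellipsoids, and Michaud's resampled estimator, the three properties are equivalent to quadratic growth of the objective, differentiability of the optimal portfolio in almost every direction, and differentiability, respectively. For convex constraints we also show that, whenever these limit laws exist, the limiting loss of the resampled portfolio is almost surely at least that of the Markowitz portfolio computed from the same data.

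**Keywords:** portfolio optimization, asymptotic normality, resampling, monotone transport

**AMS subject classification:** 62F12, 62F30, 62P05, 90C15, 90C31

## 1 Introduction

A portfolio computed from $S$ historical returns is an estimator of the true optimal portfolio. Schöttle and Werner [17, Theorems 3.7, 4.9 and 5.6] studied three such estimators on a polytope of feasible portfolios: the Markowitz portfolio, its robust counterpart, and the resampled portfolio of Michaud [13]. Their main result is that all three are consistent. They closed by asking under which conditions asymptotic normality of the inputs passes to the portfolios.

We answer this question with conditions that are necessary and sufficient. Fix a market and any compact set of portfolios with a unique optimum, and suppose that the input errors satisfy nondegenerate central limit theorems (Assumptions 2.1, 2.3, 4.2 and 5.2). Theorems 3.7, 4.4 and 5.5 give the same equivalences for all three estimators.

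| The error, multiplied by $\sqrt S$, | if and only if |
|---|---|
| is bounded in probability | the objective grows at least quadratically around the optimum |
| converges in distribution | the optimal portfolio has a one-sided derivative in almost every direction |
| is asymptotically normal | the optimal portfolio is differentiable |

Derivatives refer to linear perturbations of the objective. For the robust estimator, the last line requires the worst-case input error to be asymptotically normal, as it is for confidence ellipsoids. No convexity, constraint qualification or smoothness of the feasible set is needed, so cardinality constraints and buy-in thresholds are included.

Earlier work provides sufficient conditions. Jobson and Korkie [10] obtained normality when the portfolio has a closed form. The consistency theory of [17] was extended to general robust programs by Werner [22]. Recently, Hu [9] derived consistency of solutions and limit laws of optimal values for mean-variance problems on convex compact sets, and Zhou and Yuan [23] derived limit laws of weights under spectral risk measures. For constrained estimation in general, limit laws were found by Shapiro [18], King and Rockafellar [11] and Geyer [8], and more recently by Duchi and Ruan [6], Davis, Drusvyatskiy and Jiang [5] and Brunel [3]. These results start from some regularity of the constraints or of the solution map. Known converse statements are of another kind. Van der Vaart [20] deduces differentiability from the behaviour of estimators under local alternatives, and Fang and Santos [7] deduce it from consistency of the bootstrap, assuming directional differentiability. Our converse uses only the law of the estimator in the one true market. As for resampling, the description of bootstrap averaging as Gaussian smoothing of a limit is due to Bühlmann and Yu [4], and Scherer [16] criticised Michaud's method on the basis of examples and simulations.

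This paper makes three contributions. First, we prove the necessity statements in the table, and sufficiency without further assumptions on the feasible set. The key observation is that every subsequential limit is the image of the input error under the gradient of a convex function. By the uniqueness theorem of Brenier [2] and McCann [12], the limit law determines this function. For the classical and robust estimators, the argument treats every rate of convergence. Second, we extend the equivalences to the resampled estimator, where one has to exclude that averaging creates a rate or a limit law by cancellation. Third, Theorem 5.7 shows that under convex constraints resampling gains nothing at the order $1/S$ of the loss. This holds sample by sample when limit laws exist, and for cumulative expected loss under quadratic growth and a moment condition. To our knowledge the converse statements and this comparison are new.

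Section 2 fixes the setting. Sections 3, 4 and 5 treat the classical, robust and resampled estimators in turn.

## 2 Mathematical framework

This section describes the market, the parameter estimators and the tools from convex analysis. Convergence in distribution is written $\Rightarrow$. A normal law may be degenerate and may have any mean, unless stated otherwise. Optimizers are chosen measurably but otherwise arbitrarily. Throughout,
$$t=t_S:=S^{-1/2}.$$

### 2.1 Market setting

There are $n\ge2$ assets. Let $\Theta$ be the set of pairs $\theta=(r,C)$ of a vector and a positive semidefinite matrix. For a fixed $\lambda\in[0,1]$, the objective of [17] is
$$f(x,\theta)=(1-\lambda)\sqrt{x^TCx}-\lambda\langle r,x\rangle .$$

**Assumption 2.1.** *The true parameter is $\theta_0=(\mu,\Sigma)$ with $\Sigma$ positive definite. The feasible set $X$ is a compact subset of $\{x:\langle\mathbf 1,x\rangle=1\}$, and $f(\cdot,\theta_0)$ has exactly one minimizer $x^*$ on $X$.*

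This is assumed throughout. For a portfolio $x$ we write $h=x-x^*$ and call
$$e(x):=f(x,\theta_0)-f(x^*,\theta_0)$$
its *loss*. The vector $h$ lies in $\mathbb T:=\mathbf 1^\perp$. Let $P$ be the orthogonal projection onto $\mathbb T$, let $\sigma^2=x^{*T}\Sigma x^*$, and let $H=\nabla_x^2f(x^*,\theta_0)$, with $|h|_H^2:=h^THh$. Parameter errors act on the problem through the linear map $\Lambda=-P\,\partial_\theta\nabla_xf(x^*,\theta_0)$, that is,
$$\Lambda(r,C)=P\Big[\lambda r-(1-\lambda)\Big(\frac{Cx^*}{\sigma}-\frac{x^{*T}Cx^*}{2\sigma^3}\,\Sigma x^*\Big)\Big].$$

**Lemma 2.2.** *There are $\delta_0,L>0$ such that for $x\in X$ and $|\theta-\theta_0|\le\delta_0$,*
$$\big|f(x,\theta)-f(x^*,\theta)-e(x)+\langle\Lambda(\theta-\theta_0),h\rangle\big|\le L|\theta-\theta_0|\,|h|\,\big(|\theta-\theta_0|+|h|\big).\tag{2.1}$$
*For every $\theta\in\Theta$ and every minimizer $x$ of $f(\cdot,\theta)$ on $X$,*
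$$e(x)\le L|\theta-\theta_0|\,|h|.\tag{2.2}$$

*Proof.* Since $0\notin\operatorname{conv}X$, the function $f$ is smooth near the product of $\operatorname{conv}X$ and a small closed ball around $\theta_0$. We have
$$f(x,\theta)-f(x^*,\theta)-e(x)=\int_0^1\!\!\int_0^1\partial_\theta\partial_xf\big(x^*+ah,\theta_0+b(\theta-\theta_0)\big)[\theta-\theta_0,h]\,da\,db .$$
The mixed derivative is Lipschitz and bounded. This gives (2.1), and (2.2) for $|\theta-\theta_0|\le\delta_0$. For the other $\theta$, use that $e$ is Lipschitz and enlarge $L$. □

### 2.2 Estimators for market parameters

**Assumption 2.3.** *The estimators $\hat\theta_S=(\hat\mu_S,\hat\Sigma_S)\in\Theta$ satisfy $W_S:=\sqrt S(\hat\theta_S-\theta_0)\Rightarrow W$, and $\xi:=\Lambda W$ is centred normal with a nonsingular covariance $\Gamma$ on $\mathbb T$.*

**Remark 2.4.** Let the returns $R$ be i.i.d. elliptical with finite fourth moments and a positive, continuous, decreasing density generator. Then Assumption 2.3 holds for the sample covariance combined with any of the five location estimators of [17] (mean, median, quartile estimator, trimmed mean, Huber estimator), or with their average.

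Indeed, all these estimators are asymptotically linear [21, Chapters 5, 21, 22]. The influence functions for location are odd in $Y=R-\mu$, and that for the covariance is even. Hence the two parts of $W$ are independent. For $0\ne h\in\mathbb T$,
$$\langle h,\Lambda(0,C)\rangle=-\frac{1-\lambda}{\sigma}\,\langle h-\beta x^*,Cx^*\rangle,\qquad \beta=\frac{h^T\Sigma x^*}{2\sigma^2},\tag{2.3}$$
and $h-\beta x^*\ne0$ because $x^*\notin\mathbb T$. If $\lambda<1$, inserting $C=YY^T$ gives a nonconstant polynomial in $Y$, so the covariance part of $\xi$ is already nondegenerate. If $\lambda=1$, the influence function of $\langle h,\hat\mu_S\rangle$ is a nontrivial combination of nonconstant functions of separate coordinates. It has positive variance because the density is positive.

### 2.3 Gradients of convex functions

We use three known facts about finite convex functions on a Euclidean space.

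**(C1)** A pointwise bounded sequence of such functions is locally uniformly bounded and has a locally uniformly convergent subsequence. If $g_k\to g$, $z_k\to z$ and $d_k\in\partial g_k(z_k)$, then $(d_k)$ is bounded and its cluster points lie in $\partial g(z)$. The function $g$ is differentiable almost everywhere [14, Theorems 10.6, 10.9, 24.5, 25.5]. Being locally Lipschitz, it is determined by $\nabla g$ up to a constant.

**(C2)** If $\zeta$ has a density and $\nabla g_1(\zeta)$ and $\nabla g_2(\zeta)$ have the same law, then $\nabla g_1(\zeta)=\nabla g_2(\zeta)$ almost surely (McCann [12]).

**(C3)** For almost every $p$ there is a matrix $A$ with $\sup_{d\in\partial g(p+v)}|d-\nabla g(p)-Av|=o(|v|)$ (Alexandrov and Mignot, see [15, Theorem 13.51]).

We say that a random vector in $\mathbb T$ has a *positive density* if its law is equivalent to Lebesgue measure on $\mathbb T$.

**Lemma 2.5.** *Let $\zeta$ have a positive density and let $g:\mathbb T\to\mathbb R$ be convex. The law of $\nabla g(\zeta)$ determines $\nabla g$ almost everywhere. If $\zeta$ is normal, then $\nabla g(\zeta)$ is normal if and only if $\nabla g$ is affine.*

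*Proof.* The first claim is (C2). Suppose $\zeta\sim\mathcal N(m_0,\Gamma_0)$ and $\nabla g(\zeta)\sim\mathcal N(m_1,\Gamma_1)$. The matrix
$$A=\Gamma_0^{-1/2}\big(\Gamma_0^{1/2}\Gamma_1\Gamma_0^{1/2}\big)^{1/2}\Gamma_0^{-1/2}$$
is positive semidefinite and satisfies $A\Gamma_0A=\Gamma_1$. So $z\mapsto m_1+A(z-m_0)$ is the gradient of a convex function and yields the same law as $\nabla g$. By (C2) the two maps agree. The converse is clear. □

## 3 Mean-variance optimization and portfolio estimators

We first express the sensitivity of the optimal portfolio through one convex function. We then show that the asymptotic behaviour of the estimator and the local behaviour of this function determine each other.

### 3.1 Sensitivity of the optimal portfolio

For $v\in\mathbb T$ put
$$\varphi(v):=\max_{x\in X}\big(\langle v,h\rangle-e(x)\big),$$
and let $M(v)$ be the set of maximizers. If $\lambda>0$, then $M(v)$ is the set of optimal portfolios for the mean $\mu+v/\lambda$. The function $\varphi$ is convex and nonnegative, $\varphi(0)=0$, and $M(v)-x^*\subset\partial\varphi(v)$. By compactness and uniqueness, $M(v)$ shrinks to $x^*$ as $v\to0$.

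**Definition 3.1.** *We consider three properties of the true problem.*

- **(Q)** *Quadratic growth: there is $c>0$ with $e(x)\ge c|h|^2$ on $X$.*
- **(D)** *Directional differentiability: for almost every $z\in\mathbb T$ there is $D(z)$ with $\sup_{x\in M(sz)}|h/s-D(z)|\to0$ as $s\downarrow0$.*
- **(F)** *Differentiability: there is a linear map $D$ on $\mathbb T$ with $\sup_{x\in M(v)}|h-Dv|=o(|v|)$ as $v\to0$.*

**Remark 3.2.** For $\lambda<1$, the Hessian of $f(\cdot,\theta_0)$ at $x$ has kernel $\mathbb Rx$, so it is positive definite on $\mathbb T$. If $X$ is also convex, uniqueness and (Q) are therefore automatic. Moreover $M$ is then single-valued and Lipschitz, so (D) is equivalent to differentiability in every direction.

**Lemma 3.3.** *Let $\varphi_s(z):=\varphi(sz)/s^2$ and let $s\downarrow0$.*

1. *(Q) holds if and only if $\varphi_s$ is pointwise bounded. In that case $\varphi_s(z)\le|z|^2/(4c)$.*
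2. *(D) holds if and only if $\varphi_s$ converges pointwise to a finite function $\psi$. In that case $\psi$ is positively homogeneous of degree two and $D=\nabla\psi$ almost everywhere.*
3. *(F) holds if and only if this limit exists and is a quadratic form.*

*In each statement it suffices to let $s$ run through the values $t_S$.*

*Proof.* 1. Under (Q), $\varphi(v)\le\max_h(\langle v,h\rangle-c|h|^2)=|v|^2/(4c)$. Conversely, boundedness and (C1) give $\varphi(v)\le K|v|^2$ for small $v$. Insert $v=\varepsilon h$, with a small fixed $\varepsilon>0$, into $e(x)\ge\langle v,h\rangle-\varphi(v)$.

2. For $x\in M(sz)$ we have $h/s\in\partial\varphi_s(z)$. If $\varphi_s\to\psi$, then (C1) gives (D) with $D=\nabla\psi$. Conversely, under (D) the inequality $0\le\varphi_s(z)\le\langle z,h/s\rangle$ shows that $\varphi_s(z)$ is bounded for almost every $z$, and hence for all $z$ by convexity. Every subsequential limit vanishes at $0$ and has gradient $D$ almost everywhere. So there is only one limit.

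3. Under (F), part 2 shows that $\nabla\psi$ is linear. For the converse, let $v_k\to0$ and apply (C1) with $s_k=|v_k|$ along subsequences on which $z_k=v_k/|v_k|$ converges.

Homogeneity and the last assertion follow from $\varphi_{as}(z)=a^{-2}\varphi_s(az)$, from (C1), and from $t_{S+1}/t_S\to1$. □

### 3.2 Randomly perturbed problems

All three estimators will be reduced to the following notion.

**Definition 3.4.** *Random portfolios $y_S$ are* driven by $\zeta$ *if $y_S$ minimizes over $X$ a function*
$$F_S(x)=e(x)-t\langle\zeta_S,h\rangle+t|h|\rho_S(x),$$
*where $\zeta_S\Rightarrow\zeta$ in $\mathbb T$, $\sup_X|\rho_S|=O_P(1)$, and $\sup_{|h|\le\delta_S}|\rho_S(x)|=o_P(1)$ for every sequence $\delta_S\to0$.*

For arbitrary norming constants $\tau_S>0$ put
$$\Phi_S(z):=\frac{\varphi(tz)}{t\tau_S},\qquad d_S:=\frac{y_S-x^*}{\tau_S},\qquad \ell_S:=\frac{e(y_S)}{t\tau_S}.$$
By the definition of $\varphi$,
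$$\langle z,d_S\rangle-\ell_S\le\Phi_S(z)\qquad\text{for all }z\in\mathbb T.\tag{3.1}$$

**Proposition 3.5.** *Let $y_S$ be driven by a vector $\zeta$ with a positive density. The following holds along any sequence of sample sizes tending to infinity.*

1. *$(d_S)$ is tight if and only if $(\Phi_S)$ is pointwise bounded.*
2. *$d_S$ converges in distribution if and only if $\Phi_S$ converges pointwise to a finite function $\psi$. In that case*
$$(\zeta_S,d_S,\ell_S)\Rightarrow\big(\zeta,\ \nabla\psi(\zeta),\ \langle\zeta,\nabla\psi(\zeta)\rangle-\psi(\zeta)\big).\tag{3.2}$$
3. *If $\zeta$ is normal, the limit of $d_S$ is normal if and only if $\psi$ is a quadratic form.*

*Proof.* The variables $B_S:=|\zeta_S|+\sup_X|\rho_S|$ are tight. From $F_S(y_S)\le F_S(x^*)=0$ we get $\ell_S\le B_S|d_S|$. In particular $e(y_S)=O_P(t)$, so $y_S\to x^*$ in probability.

*Step 1: boundedness implies tightness.* If $d_S\neq0$, insert $z=(B_S+1)d_S/|d_S|$ into (3.1). This gives
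$$|d_S|\le\max_{|z|\le B_S+1}\Phi_S(z).$$
By (C1), $d_S$ is tight, and so is $\ell_S$.

*Step 2: tightness implies boundedness.* Suppose $\Phi_S(z_0)\to\infty$ along a subsequence. Choose $x_S\in M(tz_0)$ and put $h_S=x_S-x^*$. Then
$$h_S\to0,\qquad |h_S|/\tau_S\to\infty,\qquad e(x_S)\le t|z_0||h_S|.$$
We may assume $h_S/|h_S|\to u$. Optimality of $y_S$ yields
$$-B_S|d_S|\le\frac{F_S(y_S)}{t\tau_S}\le\frac{F_S(x_S)}{t\tau_S}\le\frac{|h_S|}{\tau_S}\big(|z_0|-\langle\zeta_S,u\rangle+o_P(1)\big).$$
Since $\mathbf P(\langle\zeta,u\rangle>|z_0|+2)>0$, the bracket is below $-1$ with probability bounded away from zero for large $S$. Hence $d_S$ is not tight.

*Step 3: $\Phi_S\to\psi$ implies (3.2).* Choose $x_S\in M(t\zeta_S)$. Then $x_S\to x^*$ in probability, and $(x_S-x^*)/\tau_S\in\partial\Phi_S(\zeta_S)$ is tight. The values $\rho_S(x_S)$ and $\rho_S(y_S)$ are $o_P(1)$. Thus $F_S(y_S)\le F_S(x_S)$ and (3.1) give
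$$0\le\Phi_S(\zeta_S)-\langle\zeta_S,d_S\rangle+\ell_S\le o_P(1).$$
Let $(\zeta,d,\ell)$ be a weak cluster point of $(\zeta_S,d_S,\ell_S)$. Locally uniform convergence gives $\ell=\langle\zeta,d\rangle-\psi(\zeta)$. By (3.1), almost surely $\langle z,d\rangle-\ell\le\psi(z)$ for all $z$ in a countable dense set. Together these say that $d\in\partial\psi(\zeta)$. As $\zeta$ has a density, $d=\nabla\psi(\zeta)$ almost surely.

*Step 4: the converse.* Let $d_S$ converge in distribution. By Step 2 and (C1), every subsequence of $(\Phi_S)$ has a further subsequence converging to some $\psi$. By Step 3, $\nabla\psi(\zeta)$ has the limit law of $d_S$. By Lemma 2.5 and $\psi(0)=0$, all these $\psi$ coincide. This proves part 2.

Finally, since $\psi\ge0=\psi(0)$, the gradient $\nabla\psi$ is affine exactly when $\psi$ is a quadratic form. Part 3 follows from Lemma 2.5. □

### 3.3 Portfolio estimators

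**Definition 3.6.** *Let $x(\theta)$ be a minimizer of $f(\cdot,\theta)$ on $X$. The* classical portfolio estimator *is $x^{cl}_S:=x(\hat\theta_S)$.*

**Theorem 3.7.** *Under Assumptions 2.1 and 2.3, the sequence $\sqrt S(x_S^{cl}-x^*)$*

1. *is tight if and only if (Q) holds;*
2. *converges in distribution if and only if (D) holds, and the limit is then $D(\xi)$;*
3. *is asymptotically normal if and only if (F) holds, and the limit is then $\mathcal N(0,D\Gamma D)$.*

*For any other norming, Proposition 3.5 applies with $\zeta=\xi$.*

*Proof.* Take $F_S(x)=f(x,\hat\theta_S)-f(x^*,\hat\theta_S)$ and $\zeta_S=\Lambda W_S$. By (2.1), with probability tending to one,
$$|\rho_S(x)|\le L|W_S|\big(t|W_S|+|h|\big)\qquad\text{for all }x\in X.$$
So $x_S^{cl}$ is driven by $\xi$. For $\tau_S=t$ we have $\Phi_S=\varphi_t$, and Proposition 3.5 and Lemma 3.3 give the claims. □

**Remark 3.8.** Only regularly varying rates can produce a nonzero limit. If $\Phi_S\to\psi$ and $\psi(z_0)>0$, then $\varphi(asz_0)/\varphi(sz_0)\to\psi(az_0)/\psi(z_0)$ as $s\downarrow0$, for all $a\ge1$. By the characterization theorem for regular variation [1, Theorem 1.4.1], this ratio is $a^p$, and $p\ge1$ by convexity. Hence $\tau_S$ is $S^{-(p-1)/2}$ times a slowly varying factor. A nonzero normal limit forces $p=2$.

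The next result shows that (F) is typical, and decides (F) for the polytopes considered in [17]. The formula for $D$ in part 2 is classical in sensitivity analysis, compare [11, 18].

**Proposition 3.9.**

1. *Let $X$ be any nonempty compact set of portfolios. If $\lambda>0$, uniqueness and (F) hold for every positive definite $\Sigma$ and almost every $\mu$. If $\lambda=0$, they hold for almost every positive definite $\Sigma$.*
2. *Under Assumption 2.1, let $X$ be a polytope, and let $\mathcal K$ be the cone of feasible directions $d$ at $x^*$ with $\langle\nabla e(x^*),d\rangle=0$. Then (D) holds with*
$$D(z)=\arg\min_{d\in\mathcal K}\big(\tfrac12|d|_H^2-\langle z,d\rangle\big),$$
*and (F) holds if and only if $\mathcal K$ is a linear subspace.*

*Proof.* 1. Let $\lambda>0$. The function $r\mapsto-\min_Xf(\cdot,(r,\Sigma))$ is convex, and $\lambda x$ is a subgradient for every minimizer $x$. Apply (C3).

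For $\lambda=0$, apply (C3) to $C\mapsto\max_{x\in X}(-x^TCx)$, which has the subgradient $-xx^T$ for every optimal $x$. Since $x=xx^T\mathbf 1$, for almost every $\Sigma$ the optimum is unique and $x(\cdot)$ is differentiable at $\theta_0$. Take $\hat\theta_S=\theta_0+tW$ with $W$ standard normal, replacing it by $\theta_0$ if it leaves $\Theta$. By (2.3), $\Lambda$ maps onto $\mathbb T$, so Assumption 2.3 holds. The estimator $x(\hat\theta_S)$ is asymptotically normal, and Theorem 3.7 gives (F).

2. If $\lambda=1$, then $x^*$ is the only optimal vertex. So $\mathcal K=\{0\}$ and $M(v)=\{x^*\}$ for small $v$.

Let $\lambda<1$ and $x^*+sd_s\in M(sz)$. By (Q), $d_s$ is bounded. For $d\in\mathcal K$ and small $s$, comparison with $x^*+sd\in X$ gives
$$s^{-1}\langle\nabla e(x^*),d_s\rangle+\tfrac12|d_s|_H^2-\langle z,d_s\rangle\le\tfrac12|d|_H^2-\langle z,d\rangle+o(1).$$
The first term is nonnegative. Hence every cluster point of $d_s$ lies in $\mathcal K$ and solves the stated strictly convex problem. The range of $D$ is $\mathcal K$, because $D(PHd)=d$ for $d\in\mathcal K$. So $D$ can be linear only if $\mathcal K$ is a subspace, and in that case it is linear. □

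For long-only portfolios, (F) thus holds exactly when every asset that is not held has a strictly positive Lagrange multiplier. Beyond polytopes, a limit law can fail to exist even for convex $X$. The following example is modelled on Shapiro's nondifferentiable projection [19].

**Example 3.10.** Let $n=3$ and $\lambda=1$. Use orthonormal coordinates $(p,q)$ in the budget plane with origin $x^*$, and choose $\mu$ so that $e=q$. Let $X$ be the convex hull of the origin and the points $(2^{-k},4^{-k})$, $k\ge0$. Since $p^2\le q\le1$ on $X$, (Q) holds.

For $z_1>0$ and small $s$, the set $M(sz)$ contains a vertex with $z_1/5\le p/s\le2z_1$. As $p$ is a power of two, $p/s$ cannot converge as $s\downarrow0$, so (D) fails. Thus $\sqrt S(x_S^{cl}-x^*)$ is tight but has no limit law.

## 4 Robustification of the traditional approach

The robust counterpart replaces the point estimate by a set of parameters. We show that, to first order, it acts like a point estimate located at the worst parameter for $x^*$.

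### 4.1 Robust counterparts and uncertainty sets

**Definition 4.1.** *For a nonempty compact random set $\mathcal U_S\subset\Theta$, the* robust portfolio estimator *$x_S^{rob}$ minimizes $f_{rob}(x):=\max_{\theta\in\mathcal U_S}f(x,\theta)$ over $X$.*

Let $J:=\partial_\theta f(x^*,\theta_0)$, so that $J(r,C)=(1-\lambda)x^{*T}Cx^*/(2\sigma)-\lambda\langle r,x^*\rangle$.

**Assumption 4.2.** *The sets $\mathcal W_S:=\sqrt S(\mathcal U_S-\theta_0)$ converge in distribution, in the Hausdorff metric, to a compact random set $\mathcal W$. Almost surely $\Lambda$ takes a single value $\zeta$ on the set of maximizers of $J$ over $\mathcal W$, and $\zeta$ has a positive density.*

Both the mean and the covariance may be uncertain. The single-value condition excludes a kink of the limiting penalty at $x^*$.

**Example 4.3.** Under Assumption 2.3, let
$$\mathcal U_S=\{\hat\mu_S+tQ_S^{1/2}u:|u|\le1\}\times\{\hat\Sigma_S\},$$
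where $(W_S,Q_S)\Rightarrow(W,Q)$ and $Q$ is positive definite. Then
$$\zeta=\xi+b,\qquad b=-\lambda\,\frac{PQx^*}{\sqrt{x^{*T}Qx^*}}.$$
If $Q$ is deterministic, Assumption 4.2 holds and $\zeta$ is normal. This covers the confidence ellipsoid of [17, Example 4.3], for which $Q=\kappa\Sigma$.

The ellipsoid of [17, Example 4.6] is built from five location estimators, and its limit $Q$ is a function of their limiting differences. In the setting of Remark 2.4, this diagonal matrix is almost surely positive definite, because the mean and the median have different influence functions. If $\lambda<1$, the covariance part of $\xi$ is nondegenerate normal and independent of the rest of $\zeta$. So Assumption 4.2 holds again, although we do not claim that $\zeta$ is normal.

### 4.2 Robustified portfolio estimators

**Theorem 4.4.** *Under Assumptions 2.1 and 4.2, the sequence $\sqrt S(x_S^{rob}-x^*)$*

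1. *is tight if and only if (Q) holds;*
2. *converges in distribution if and only if (D) holds, and the limit is then $D(\zeta)$;*
3. *provided that $\zeta$ is normal, is asymptotically normal if and only if (F) holds.*

*For any other norming, Proposition 3.5 applies.*

*Proof.* It suffices to show that $F_S=f_{rob}-f_{rob}(x^*)$ satisfies Definition 3.4. This depends only on the laws of the sets $\mathcal W_S$. By Skorokhod's representation theorem we may assume $\mathcal W_S\to\mathcal W$ almost surely. Then $R_S:=\max_{w\in\mathcal W_S}|w|$ is almost surely bounded.

Let $\theta_S(x)=\theta_0+tw_S(x)$ maximize $f(x,\cdot)$ over $\mathcal U_S$, and put $\zeta_S=\Lambda w_S(x^*)$. We have
$$f(x,\theta_S(x^*))-f(x^*,\theta_S(x^*))\le F_S(x)\le f(x,\theta_S(x))-f(x^*,\theta_S(x)).$$
Applying (2.1) to both sides gives, for large $S$,
$$|\rho_S(x)|\le|\Lambda w_S(x)-\zeta_S|+LR_S(tR_S+|h|).\tag{4.1}$$
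In particular $\sup_X|\rho_S|$ stays bounded.

Now let $x_S\to x^*$ be any sequence in $X$. Uniformly for bounded $w$,
$$t^{-1}\big(f(x_S,\theta_0+tw)-f(x_S,\theta_0)\big)\to J(w).$$
Hence every cluster point of $w_S(x_S)$ maximizes $J$ over $\mathcal W$, and $\Lambda w_S(x_S)\to\zeta$. Taking $x_S=x^*$ gives $\zeta_S\to\zeta$. By (4.1), $\rho_S(x_S)\to0$ for every such sequence, which is the remaining condition. □

For confidence ellipsoids, the limit under (F) is $\mathcal N(Db,D\Gamma D)$. Robustification then adds a bias and leaves the asymptotic covariance unchanged.

## 5 Estimators via resampled portfolios

Resampling averages optimal portfolios over simulated parameter errors. We show that this smoothing does not weaken any of the three conditions, and then determine what it costs.

### 5.1 Resampling methodology

**Definition 5.1.** *Let $\mathcal B_S(\theta)$ be the law on $\Theta$ of the parameter estimate computed from returns simulated with parameter $\theta$. The* resampled portfolio estimator *is*
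$$x_S^{re}:=m_S(\hat\theta_S),\qquad m_S(\theta):=\int x(\tilde\theta)\,\mathcal B_S(\theta)(d\tilde\theta).$$

As in [17], the average is exact. It lies in $\operatorname{conv}X$.

**Assumption 5.2.** *There is a random element $\tilde W$ such that, whenever $\theta_S\to\theta_0$ and $\tilde\theta_S\sim\mathcal B_S(\theta_S)$, the errors $\tilde W_S:=\sqrt S(\tilde\theta_S-\theta_S)$ satisfy $\tilde W_S\Rightarrow\tilde W$ and $(|\tilde W_S|^2)$ is uniformly integrable. The vector $\tilde\xi:=\Lambda\tilde W$ is centred normal with a nonsingular covariance $\tilde\Gamma$ on $\mathbb T$.*

This holds for the sample mean and covariance of $S$ draws from any fixed elliptical family with a density and finite fourth moments, and so for Michaud's procedure. To see this, write the draws as $r+C^{1/2}V_i$. The errors are then linear images, depending continuously on $C$, of the errors for the standardized sample $(V_i)$. The latter converge in distribution together with their second moments. Nondegeneracy follows as in Remark 2.4. The simulated family need not be the true one.

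**Remark 5.3.** By (2.2), Assumption 5.2 gives $m_S(\theta_S)\to x^*$ whenever $\theta_S\to\theta_0$. So $x_S^{re}$ is strongly consistent if $\hat\theta_S$ is.

Some uniformity in $\theta$ is needed even for this. The proof of [17, Proposition 5.5] replaces a joint limit by an iterated one, which continuity and pointwise consistency do not justify. For example, take two long-only assets, $\lambda=1$ and $\mu_1>\mu_2$, and choose $a$ so that $\mu+a$ has the reverse order. Let $\bar R$ be the sample mean, and let $\chi$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The inner estimator
$$\bar R+a\,\chi\big(S^{1/3}|\bar R-\mu-S^{-1/4}\mathbf 1|\big)$$
is continuous and, by the law of the iterated logarithm, strongly consistent at every parameter. With the consistent outer estimator $\bar R+S^{-1/4}\mathbf 1$, the resampled portfolio tends to the wrong asset.

### 5.2 Resampled portfolio estimators

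For a convex function $\psi$ with $0\le\psi(z)\le K(1+|z|^2)$, put
$$\bar\psi(z):=\mathbf E\,\psi(z+\tilde\xi).$$
The gradient $\nabla\psi$ grows at most linearly, $\bar\psi$ is smooth and convex, and $\nabla\bar\psi(z)=\mathbf E\nabla\psi(z+\tilde\xi)$. By completeness of the normal location family,
$$\nabla\bar\psi\ \text{ determines }\ \nabla\psi\ \text{ almost everywhere.}\tag{5.1}$$
Averaging fixes affine maps, so $\nabla\bar\psi$ is affine if and only if $\nabla\psi$ is.

**Proposition 5.4.** *Let Assumptions 2.3 and 5.2 hold. Suppose that, along a sequence of sample sizes, $\Phi_S\to\psi$ and $\Phi_S(z)\le K(1+|z|^2)$ for all $z$. Then $(x_S^{re}-x^*)/\tau_S\Rightarrow\nabla\bar\psi(\xi)$ along this sequence.*

*Proof.* For $\theta=\theta_0+tw\in\Theta$, let $d=(x(\theta)-x^*)/\tau_S$ and $\ell=e(x(\theta))/(t\tau_S)$. Inequality (3.1) with $z=d/(2K)$, together with (2.2), gives
$$\frac{|d|^2}{4K}-K\le\ell\le L|w||d|,\qquad\text{hence}\qquad|d|\le4KL|w|+2K.\tag{5.2}$$

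Let $w_S\to w$ be deterministic, $\theta_S=\theta_0+tw_S$ and $\tilde\theta_S\sim\mathcal B_S(\theta_S)$. As in the proof of Theorem 3.7, $x(\tilde\theta_S)$ is driven by $\Lambda w+\tilde\xi$. Its rescaled error converges in distribution by Proposition 3.5 and is uniformly integrable by (5.2). Therefore
$$\frac{m_S(\theta_0+tw_S)-x^*}{\tau_S}\to\mathbf E\nabla\psi(\Lambda w+\tilde\xi)=\nabla\bar\psi(\Lambda w).$$
As this holds for every convergent sequence $w_S$, the convergence is locally uniform in $w$. Now insert $W_S\Rightarrow W$. □

**Theorem 5.5.** *Under Assumptions 2.1, 2.3 and 5.2, the sequence $\sqrt S(x_S^{re}-x^*)$*

1. *is tight if and only if (Q) holds;*
2. *converges in distribution if and only if (D) holds, and the limit is then $\bar D(\xi)$, where $\bar D(z):=\mathbf ED(z+\tilde\xi)$;*
3. *is asymptotically normal if and only if (F) holds, and the limit is then $\mathcal N(0,D\Gamma D)$.*

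*Proof.*
*Step 1: without (Q) there is no tightness.* We use the usual blow-up device of normalizing at record scales. Put
$$k_S:=S\max_{|v|\le t_S}\varphi(v).$$
If (Q) fails, $(k_S)$ is unbounded by Lemma 3.3. Restrict to a sequence of sample sizes with $k_S=\max_{j\le S}k_j\to\infty$. For large $S$ in this sequence we have three bounds.

- If $|v|\le t$, then $\varphi(v)\le k_St^2$.
- If $t\le|v|\le1$, put $j=\lfloor|v|^{-2}\rfloor\le S$. Then $\varphi(v)\le k_j/j\le2k_S|v|^2$.
- If $|v|\ge1$, then $\varphi(v)\le|v|\operatorname{diam}X\le2k_S|v|^2$.

With $\tau_S:=k_St$ it follows that $\Phi_S(z)\le1+2|z|^2$ and $\max_{|z|\le1}\Phi_S(z)=1$. By (C1), a subsequence converges to some $\psi$ with $\psi(0)=0$ and $\max_{|z|\le1}\psi(z)=1$.

This function is not constant, so $\nabla\bar\psi\not\equiv0$ by (5.1). By Proposition 5.4, $k_S^{-1}\sqrt S(x_S^{re}-x^*)$ converges to a limit that is nonzero with positive probability. Since $k_S\to\infty$, the sequence $\sqrt S(x_S^{re}-x^*)$ is not tight.

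*Step 2: the case (Q).* Take $\tau_S=t$, so that $\Phi_S=\varphi_t\le|z|^2/(4c)$. Every subsequence has a further subsequence along which $\varphi_t$ converges to some $\psi$. Along it, $\sqrt S(x_S^{re}-x^*)\Rightarrow\nabla\bar\psi(\xi)$. This proves tightness, and convergence under (D).

Conversely, suppose that the whole sequence converges in distribution. Then $\nabla\bar\psi(\xi)$ has the same law for all subsequential limits $\psi$. Since $\bar\psi$ is convex, Lemma 2.5 shows that all the gradients $\nabla\bar\psi$ agree. By (5.1) all the $\psi$ agree, and (D) follows from Lemma 3.3.

By Lemma 2.5 again, the limit is normal exactly when $\nabla\bar\psi$ is affine. This means that $\nabla\psi$ is affine, which is (F). In that case $\bar D=D$. □

### 5.3 The price of resampling

Let $X$ now be convex, so that $x_S^{re}$ is feasible. We compare its loss with that of $x_S^{cl}$, computed from the same $\hat\theta_S$.

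**Lemma 5.6.** *Let $X$ be convex, and let (Q) and Assumptions 2.3 and 5.2 hold. Suppose $\varphi_t\to\psi$ along a sequence of sample sizes, and put*
$$q(z):=\langle z,\nabla\psi(z)\rangle-\psi(z),\quad \bar q(z):=\mathbf Eq(z+\tilde\xi),\quad V(z):=\mathbf E\big|\nabla\psi(z+\tilde\xi)-\nabla\bar\psi(z)\big|_H^2 .$$
*Then, along this sequence,*
$$\big(Se(x_S^{cl}),\,Se(x_S^{re})\big)\Rightarrow\big(q(\xi),\ \bar q(\xi)-\tfrac12V(\xi)\big).\tag{5.3}$$
*Moreover, for almost every $z$,*
$$\bar\psi(z)-\psi(z)\ge\tfrac12V(z)+\tfrac12\big|\nabla\bar\psi(z)-\nabla\psi(z)\big|_H^2.\tag{5.4}$$

*Proof.*
*Step 1.* Take $w_S\to w$, $\theta_S$ and $\tilde\theta_S$ as in the proof of Proposition 5.4, and put $\tilde h=x(\tilde\theta_S)-x^*$. Taylor expansion of $e$ at $x^*$ gives
$$e(m_S(\theta_S))=\mathbf E\,e(x(\tilde\theta_S))-\tfrac12\mathbf E|\tilde h-\mathbf E\tilde h|_H^2+O(\mathbf E|\tilde h|^3).$$
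By (5.2), the sequences $S|\tilde h|^2$ and $Se(x(\tilde\theta_S))$ are uniformly integrable. Since $\tilde h$ is bounded and tends to zero in probability, $S\,\mathbf E|\tilde h|^3\to0$. Hence (3.2) yields
$$Se(m_S(\theta_0+tw_S))\to\bar q(\Lambda w)-\tfrac12V(\Lambda w).$$
The convergence is again locally uniform, so $Se(x_S^{re})=(\bar q-\frac12V)(\Lambda W_S)+o_P(1)$. Combining this with (3.2) for $x_S^{cl}$ proves (5.3).

*Step 2.* Let $\psi$ be differentiable at $z$ and $\tilde z$, and take $x\in M(tz)$ and $y\in M(t\tilde z)$. Both points are within $O(t)$ of $x^*$. Since $X$ is convex, optimality of $y$ gives $\langle\nabla e(y)-t\tilde z,x-y\rangle\ge0$. Thus
$$\begin{aligned}\varphi(t\tilde z)-\varphi(tz)-t\langle\tilde z-z,x-x^*\rangle&=e(x)-e(y)-t\langle\tilde z,x-y\rangle\\&\ge e(x)-e(y)-\langle\nabla e(y),x-y\rangle\\&=\tfrac12|x-y|_H^2+o(t^2).\end{aligned}$$
Divide by $t^2$ and use (C1) to obtain the co-coercivity inequality
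$$\psi(\tilde z)-\psi(z)-\langle\tilde z-z,\nabla\psi(z)\rangle\ge\tfrac12|\nabla\psi(\tilde z)-\nabla\psi(z)|_H^2.\tag{5.5}$$
Put $\tilde z=z+\tilde\xi$ and take expectations. As $\tilde\xi$ is centred, this gives (5.4). □

In the next theorem $H$ is regarded as an operator on $\mathbb T$, and $\psi$ in part 1 is the limit from Lemma 3.3.

**Theorem 5.7.** *Let $X$ be convex and let Assumptions 2.1, 2.3 and 5.2 hold.*

1. *Suppose (D) holds. Then $S\big(e(x_S^{re})-e(x_S^{cl})\big)\Rightarrow G(\xi)$, where*
$$G:=\bar\psi-\psi-\tfrac12V\ \ge\ \tfrac12|\bar D-D|_H^2\ \ge\ 0\qquad\text{almost everywhere.}$$
*In particular, for every $\varepsilon>0$,*
$$\mathbf P\big(e(x_S^{re})\le e(x_S^{cl})-\varepsilon/S\big)\to0.$$
*The limit $G(\xi)$ vanishes almost surely if and only if (F) holds and $DHD=D$.*

2. *Suppose only that (Q) holds, which is automatic for $\lambda<1$, and that $(|W_S|^2)$ is uniformly integrable. Then, as $N\to\infty$,*
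$$\sum_{S\le N}\mathbf Ee(x_S^{re})\ \ge\ \sum_{S\le N}\mathbf Ee(x_S^{cl})-o(\log N).$$
*If $\tilde\Gamma=\Gamma$, the left side is also at most $2\sum_{S\le N}\mathbf Ee(x_S^{cl})+o(\log N)$.*

*Proof.*
*Step 1: the limit in part 1.* Under (D), $\psi$ is homogeneous of degree two, so $q=\psi$ by Euler's identity. The convergence and the inequality follow from Lemma 5.6.

*Step 2: the case of equality.* Under (F) we have $\psi(z)=\frac12\langle z,Dz\rangle$, and $G$ is the constant
$$G=\tfrac12\operatorname{tr}\big(\tilde\Gamma(D-DHD)\big).\tag{5.6}$$
By (5.5) with $z=0$, the operator $D-DHD$ is positive semidefinite. So $G=0$ exactly when $D=DHD$.

It remains to show that $G=0$ implies (F). If $\lambda<1$, then $H$ is positive definite on $\mathbb T$, so $\nabla\psi$ equals the smooth map $\bar D$. A map that is positively homogeneous of degree one and differentiable at $0$ is linear. If $\lambda=1$, then $H=0$ and $\bar\psi=\psi$. Evaluating at $0$ gives $\mathbf E\psi(\tilde\xi)=0$, so $\psi=0$.

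*Step 3: expected losses in part 2.* Take $\xi$ and $\tilde\xi$ independent and put
$$A(s):=\mathbf E\varphi_s(\xi),\qquad B(s):=\mathbf E\varphi_s(\xi+\tilde\xi).$$
Under (Q), $\varphi_s$ grows at most quadratically and $\nabla\varphi_s$ at most linearly, uniformly in $s$. Differentiating under the expectation gives
$$sA'(s)=\mathbf E\big[\langle\xi,\nabla\varphi_s(\xi)\rangle-2\varphi_s(\xi)\big],$$
and likewise for $B$. So $A$, $B$, $sA'$ and $sB'$ are bounded. If $\varphi_s\to\psi$ along a sequence, then (C1) and dominated convergence give
$$A(s)\to\mathbf E\psi(\xi),\qquad sA'(s)\to\mathbf E(q-\psi)(\xi),\tag{5.7}$$
and the same holds for $B$ with $\xi+\tilde\xi$ in place of $\xi$.

For large $S$, both $Se(x_S^{cl})$ and $Se(x_S^{re})$ are at most a constant times $1+|W_S|^2$. For the first, this is (5.2). For the second, Assumption 5.2 bounds $\mathbf E|\tilde W_S|^2$ uniformly for large $S$ and $\theta$ in some neighbourhood of $\theta_0$. There we use (5.2) and Jensen's inequality. Outside this neighbourhood we use that $e$ is bounded.

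Expectations therefore converge in (5.3). Every subsequence has a further subsequence along which $\varphi_t$ converges, and $0\le\frac12V\le\bar\psi-\psi$ by (5.4). With (5.7) we conclude that, along the full sequence,
$$S\,\mathbf Ee(x_S^{cl})=A(t)+tA'(t)+o(1),$$
$$A(t)+tB'(t)-o(1)\ \le\ S\,\mathbf Ee(x_S^{re})\ \le\ B(t)+tB'(t)+o(1).$$

*Step 4: summation.* If $s\in[t_{S+1},t_S]$, then $\varphi_s$ and $\varphi_{t_S}$ have the same limits along subsequences. By (5.7), $sA'(s)=t_SA'(t_S)+o(1)$ uniformly on this interval. Integrating against $ds/s$ gives
$$A(t_S)-A(t_{S+1})=\frac{t_SA'(t_S)+o(1)}{2S}.$$
The left side telescopes and $A$ is bounded. Hence $\sum_{S\le N}t_SA'(t_S)/S=o(\log N)$, and the same holds for $B$. Dividing the estimates of Step 3 by $S$ and summing proves the lower bound.

If $\tilde\Gamma=\Gamma$, then $B(s)=2A(\sqrt2s)$. Since $A$ and $sA'$ are bounded, the sums $\sum_{S\le N}A(t_S)/S$ and $\sum_{S\le N}A(\sqrt2t_S)/S$ both equal $\int_1^NA(u^{-1/2})\,du/u+O(1)$. This proves the upper bound. □

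Under (D) with $D\neq0$, the sums in part 2 are of exact order $\log N$. If moreover $\lambda=1$ and $\tilde\Gamma=\Gamma$, then $V=0$ and $\mathbf E\bar\psi(\xi)=2\,\mathbf E\psi(\xi)$, so the factor two is attained.

**Example 5.8.** On a polytope, Proposition 3.9 shows that (D) always holds and that $DHD=D$ whenever $D$ is linear. Resampling therefore has a nonzero limiting cost exactly when the estimators are not asymptotically normal.

With curved constraints there is a cost even in the normal case. Let $n\ge3$, let $X$ be the ball $\frac12|x-x_0|^2\le\gamma$ in the budget plane, with $x_0$ in that plane and $\gamma>0$, and suppose this constraint has a multiplier $\nu>0$. By the implicit function theorem, (F) holds. The map $D$ is the inverse of the compression of $H+\nu I$ to the tangent space of the sphere at $x^*$, extended by zero. Then $D-DHD=\nu D^2$, and (5.6) gives
$$S\big(e(x_S^{re})-e(x_S^{cl})\big)\to\tfrac{\nu}{2}\operatorname{tr}(\tilde\Gamma D^2)>0\qquad\text{in probability.}$$
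The two portfolios have the same limit law, yet the resampled one is strictly worse with probability tending to one.

## 6 Summary

For a fixed market, an arbitrary compact feasible set with a unique optimum, and inputs satisfying the stated central limit assumptions, we have characterized square-root consistency, existence of a limit law and asymptotic normality. The conditions are the same for the Markowitz estimator, its robust counterpart with confidence ellipsoids, and the resampled estimator. In particular, asymptotic normality passes from the inputs to the portfolio exactly when the optimal portfolio is differentiable, which is the case in almost every market. Under convex constraints, whenever the limit laws exist, resampling does not reduce the loss at order $1/S$, and we have identified when it increases the loss.

These statements are pointwise in the market. They do not exclude gains from resampling in small samples, or when the market or the number of assets changes with $S$. Uncertainty sets whose limiting penalty has a kink at $x^*$ are not covered, and for the resampled estimator the characterization is proved only at the rate $\sqrt S$.
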